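\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Lbar}{\overline{\mathbf{L}}}

\title{\bf Distributed Kiefer--Wolfowitz Optimization Over Random Networks:\\ A Proof With One Recursion}
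\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ nodes that minimize a sum of smooth, strongly convex costs from noisy function values, communicating over i.i.d.\ random graphs. Sahu, Jakovetic, Bajovic and Kar stated an $O(1/k^{1/2})$ mean square rate for a distributed Kiefer--Wolfowitz method in this setting. We give a short proof of their theorem. After an explicit shift of the iterates, the consensus term can be discarded and one scalar recursion remains. The theorem as printed omits a lower bound on the step size and is false without it. We prove the stated rate for exactly those weights for which it is true. The proof also removes the network from the leading term of the bound, and it allows consensus weights that decay as fast as $k^{-3/4}$.
\end{abstract}

\section{Introduction}

We study a network of $N$ nodes, each of which can evaluate its own cost function up to noise and can exchange vectors with a random set of neighbors. Their common goal is to minimize the sum of the costs. Sahu, Jakovetic, Bajovic and Kar~\cite{SJBK} combined a consensus step with the finite differences of Kiefer and Wolfowitz~\cite{KW}. Their main result, Theorem~3.1 of~\cite{SJBK}, bounds the mean square error (MSE) for a family of weight sequences and gives $O(1/k^{1/2})$ for the best of them. Its proof solves three recursions in turn: one for boundedness of the iterates, one for the disagreement between nodes, and one for the error of the network average. The second relies on an external contraction lemma for random Laplacians.

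Our contribution is a proof that needs none of these steps. We measure the error from a deterministic point, given in closed form, that approaches the optimizer. In this variable the method is a perturbed stochastic gradient iteration plus a positive semidefinite damping term. We expand one square, drop the damping term, and solve the resulting scalar inequality by induction. Connectivity is used once, to solve a linear equation.

The statement itself needs a correction. For step sizes $\alpha_0/(k+1)$ and strong convexity modulus $\mu$, reference~\cite{SJBK} asks only that $\mu\alpha_0<1$, but the rate $O(1/k^{1/2})$ can fail when $\mu\alpha_0\le1/4$. We prove it for all $\mu\alpha_0>1/4$, and we find the exact condition for the other weight sequences too. Conditions of this kind are classical~\cite{Chung}. In related papers, the authors of~\cite{SJBK} assume $\mu\alpha_0>2N$~\cite{JBSK} or $\mu\alpha_0>1$~\cite{SJBK2}.

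Earlier analyses of such methods mostly follow one of two routes. The first treats the network average and the disagreement separately~\cite{SJBK,JBSK,SJBK2,KLBJS}. The second views the method as gradient descent on a penalized cost~\cite{YLY}, and it is the closer to ours. Larsson and Michelusi~\cite{LM} give a simple form of it, which covers link failures and noise that grows with the iterate. Michelusi~\cite{M} obtains the rate $O(1/k^{1/2})$ with consensus weights of order $k^{-3/4}$ for a projected first order method. The second route compares the iterates with an implicitly defined fixed point. It therefore needs a separate estimate of that point's distance to the optimizer and, when the weights vary, of its drift. With our reference point both quantities can be read off the definition. The shift we use corresponds to the leading disagreement term in the expansion of the fixed point by Versini, Mangold and Dieuleveut~\cite{VMD}. Cancelling an unwanted term by a small correction is also the idea behind the perturbed test function method~\cite{KY}. Our last step is a version of Chung's lemma~\cite{Chung}, which we prove in place; see~\cite{BCZ} for an inductive analysis of the centralized method.

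\medskip\noindent\textbf{Paper organization.}
The setting is given in Section~\ref{sec:model}, and the theorem and its proof in Section~\ref{sec:perf}. Section~\ref{sec:ex}, on which the proof does not depend, shows that the step size condition is needed. Section~\ref{sec:conc} concludes.

\medskip\noindent\textbf{Notation.}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\bw\|_{\E}=(\E\|\bw\|^2)^{1/2}$ is the mean square norm of a random vector. We write $\preceq$ for the semidefinite order, $\lambda_2(\cdot)$ for the second smallest eigenvalue, $\otimes$ for the Kronecker product, $\mathbf 1$ for the vector of ones and $\be_j$ for the $j$-th coordinate vector.

\section{Model, Algorithm, and Preliminaries}
\label{sec:model}

The model is that of~\cite{SJBK}. Node $i$ holds a cost $f_i:\R^d\to\R$, $i=1,\dots,N$, where $N\ge2$. The nodes seek the minimizer $\bx^*$ of $f=\sum_i f_i$.

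\begin{assump}\label{a1}
Each $f_i$ is twice continuously differentiable, and $\mu\bI\preceq\nabla^2f_i\preceq L\bI$ on $\R^d$ for constants $0<\mu\le L$.
\end{assump}

At time $k=0,1,\dots$ the nodes communicate over a random simple undirected graph with Laplacian $\bL(k)$, in which node $i$ has neighbor set $\Omega_i(k)$. Let $\F_k$ be the $\sigma$-algebra generated by the graphs and the noises before time $k$.

\begin{assump}\label{a2}
The graphs are i.i.d., with $\bL(k)$ drawn independently of $\F_k$, and $\Lbar=\E[\bL(k)]$ satisfies $\lambda_2(\Lbar)>0$.
\end{assump}

On stacked vectors $\by=(\by_1,\dots,\by_N)\in\R^{Nd}$, the symbols $\bL(k)$ and $\Lbar$ stand for $\bL(k)\otimes\bI_d$ and $\Lbar\otimes\bI_d$. Since $0\le\by^\top\bL(k)\by\le\sum_{i<j}\|\by_i-\by_j\|^2\le N\|\by\|^2$, we have
\begin{equation}\label{eq:lap}
0\preceq\bL(k)\preceq N\bI,\qquad \|\bL(k)-\Lbar\|\le N .
\end{equation}

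\subsection{The distributed Kiefer--Wolfowitz method}

From deterministic initial points, the nodes iterate
\begin{gather*}
\bx_i(k+1)=\bx_i(k)-\beta_k\sum_{j\in\Omega_i(k)}\big(\bx_i(k)-\bx_j(k)\big)-\alpha_k\mathbf g_i(k),\\
\be_j^\top\mathbf g_i(k)=\frac{f_i(\bx_i(k)+c_k\be_j)+\hat v^+_{i,j}(k)-f_i(\bx_i(k)-c_k\be_j)-\hat v^-_{i,j}(k)}{2c_k}.
\end{gather*}
The measurement noises $\hat v^\pm_{i,j}(k)$, $j=1,\dots,d$, form the vectors $\hat\bv_i^\pm(k)$.

\begin{assump}\label{a3}
The weights are $\alpha_k=\alpha_0/(k+1)$, $\beta_k=\beta_0/(k+1)^\tau$ and $c_k=c_0/(k+1)^\delta$, where $\alpha_0,\beta_0,c_0>0$, $0<\tau<1$ and $0<\delta<1/2$.
\end{assump}

The condition $\delta<1/2$ is equivalent to the condition $\sum_k\alpha_k^2/c_k^2<\infty$ of~\cite{SJBK}. We do not need the further requirement $\mu\alpha_0<1$ made there.

\begin{assump}\label{a4}
There are constants $c_f,\sigma\ge0$ such that, almost surely, for all $i$ and $k$,
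\[
\E[\hat\bv_i^\pm(k)\mid\F_k]=0,\qquad \E[\|\hat\bv_i^\pm(k)\|^2\mid\F_k]\le c_f\|\bx_i(k)\|^2+\sigma^2 .
\]
\end{assump}

The noises may be correlated with each other and with the current graph. Let $\bx(k)$ stack the $\bx_i(k)$, and let $\bv(k)$ stack the vectors $(\hat\bv_i^+(k)-\hat\bv_i^-(k))/2$. Then
\begin{equation}\label{eq:noise}
\E[\bv(k)\mid\F_k]=0,\qquad \|\bv(k)\|_\E^2\le c_f\|\bx(k)\|_\E^2+N\sigma^2 .
\end{equation}
Put $F(\by)=\sum_if_i(\by_i)$, $\bx^o=\mathbf 1\otimes\bx^*$ and $\sigma_1^2=\sigma^2+c_f\|\bx^*\|^2$. The function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and the method reads
\begin{equation}\label{eq:update}
\bx(k+1)=\bx(k)-\beta_k\bL(k)\bx(k)-\alpha_k\Big(\nabla F(\bx(k))+\bb(k)+\frac{\bv(k)}{c_k}\Big),
\end{equation}
where $\bb(k)$ is the error of the noiseless central differences. By Taylor's theorem, there are points $\boldsymbol\xi_{i,j}^\pm$ within distance $c_k$ of $\bx_i(k)$ such that
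\begin{equation}\label{eq:bias}
b_{i,j}(k)=\frac{c_k}{4}\big(\partial_j^2f_i(\boldsymbol\xi_{i,j}^+)-\partial_j^2f_i(\boldsymbol\xi_{i,j}^-)\big),
\qquad\text{so}\qquad
\|\bb(k)\|\le\frac{\sqrt{Nd}\,(L-\mu)}{4}\,c_k .
\end{equation}
By \eqref{eq:lap}--\eqref{eq:bias} and induction, each $\bx(k)$ has a finite second moment.

\section{Performance Analysis}
\label{sec:perf}

\subsection{Main result}

Let
\[
\delta_1=\min\{2\delta,\ 1-2\delta,\ 2-2\tau-2\delta\},\qquad
\delta_*=\min\{2\delta,\ 1-2\delta,\ 2-2\tau\}.
\]
The exponent in~\cite{SJBK} is $\delta_1$. Note that $\delta_1\le\delta_*$ and $0<\delta_*\le1/2$. We bound $\E\|\bx(k)-\bx^o\|^2=\sum_i\E\|\bx_i(k)-\bx^*\|^2$, and hence the MSE of every node.

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[1)] If $0<p\le\delta_*$ and $p<2\mu\alpha_0$, then $\E\|\bx(k)-\bx^o\|^2=O(k^{-p})$.
\item[2)] If $0<\delta_1<2\mu\alpha_0$, then, with $m=\mu-\delta_1/(2\alpha_0)$,
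\begin{equation}\label{eq:main}
\E\|\bx(k)-\bx^o\|^2\le\frac{4N\alpha_0\sigma_1^2}{m\,c_0^2\,(k+1)^{1-2\delta}}+o(k^{-\delta_1})=O(k^{-\delta_1}).
\end{equation}
\end{enumerate}
In particular, the MSE is $O(1/k^{1/2})$ when $\delta=1/4$, $\tau\le3/4$ and $\mu\alpha_0>1/4$.
\end{theorem}

For comparison, the inequality stated in~\cite{SJBK} is
\begin{equation}\label{eq:old}
\E\|\bx_i(k)-\bx^*\|^2\le\frac{A_1}{(k+1)^{2-2\tau-2\delta}}+\frac{A_2}{(k+1)^{2\delta}}+\frac{4N\alpha_0(c_fq_\infty+N\sigma_1^2)}{\mu\,c_0^2\,(k+1)^{1-2\delta}}+R_k ,
\end{equation}
where $A_1,A_2,q_\infty$ are nonnegative constants and $R_k$ is of lower order, $R_k=o(k^{-\delta_1})$.\footnote{Reference~\cite{SJBK} prints $\sigma_1^2=\sigma^2+\|\bx^*\|^2$, dropping a factor $c_f$ when it applies Assumption~\ref{a4}. Our $\sigma_1$ is no larger when $c_f\le1$, and \eqref{eq:lower} shows that it is the right quantity in general.} If $m\ge\mu/N$, for instance if $\mu\alpha_0\ge\delta_1$, then \eqref{eq:main} implies \eqref{eq:old}, even with $A_1=A_2=q_\infty=0$. If $0<m<\mu/N$, it implies \eqref{eq:old} with the third term multiplied by $\mu/(Nm)$. Section~\ref{sec:ex} shows that a factor of order $1/m$ cannot be avoided. If $\delta_1\le0$, then \eqref{eq:old} follows from part~1, which shows that the MSE always tends to zero.

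\medskip\noindent\textbf{Proof strategy.}
The obstacle to the centralized argument is that $\nabla F(\bx^o)$ need not vanish. Subsection~\ref{sec:step} moves the reference point slightly, so that the mean consensus term cancels this gradient, and derives a one-step inequality. Subsection~\ref{sec:proof} solves that inequality.

\subsection{One-step bound for the shifted iterates}
\label{sec:step}

Since $\sum_i\nabla f_i(\bx^*)=0$, the vector $\nabla F(\bx^o)$ is orthogonal to every $\mathbf 1\otimes\bw$ with $\bw\in\R^d$. By Assumption~\ref{a2}, these vectors form the kernel of the symmetric matrix $\Lbar$. Hence there is a deterministic $\bu\in\R^{Nd}$ with
\begin{equation}\label{eq:u}
\Lbar\bu=-\nabla F(\bx^o),\qquad \|\bu\|\le\|\nabla F(\bx^o)\|/\lambda_2(\Lbar).
\end{equation}
Define
\[
\gamma_k=\frac{\alpha_k}{\beta_k},\qquad \by(k)=\bx^o+\gamma_k\bu,\qquad \bz(k)=\bx(k)-\by(k),\qquad V_k=\E\|\bz(k)\|^2 .
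\]

\begin{lemma}\label{lem}
Under Assumptions \ref{a1}--\ref{a4}, whenever $N\beta_k\le1$,
\begin{equation}\label{eq:step}
V_{k+1}\le(1-2\mu\alpha_k)V_k+2\alpha_k\rho_k\sqrt{V_k}+\frac{4\alpha_k^2}{c_k^2}\big(s_k^2+\ell^2V_k\big),
\end{equation}
where $\ell=\sqrt{c_f}+Lc_0$ and
\[
\rho_k=\|\bb(k)\|_\E+(L+1/\alpha_0)\|\bu\|\gamma_k,\qquad
s_k=\sqrt N\sigma_1+\sqrt{c_f}\,\|\bu\|\gamma_k+c_k(\rho_k+N\|\bu\|).
\]
\end{lemma}

\begin{proof}
We have $\bL(k)\bx^o=0$, so $\beta_k\bL(k)\bx(k)=\beta_k\bL(k)\bz(k)+\alpha_k\bL(k)\bu$. Using \eqref{eq:u}, we can rewrite \eqref{eq:update} as
\[
\bz(k+1)=\bz(k)-\beta_k\bL(k)\bz(k)-\alpha_k\bh(k),
\]
where
\begin{align}
\bh(k)&=\big[\nabla F(\bx(k))-\nabla F(\by(k))\big]+\br(k)+(\bL(k)-\Lbar)\bu+\bv(k)/c_k,\label{eq:h}\\
\br(k)&=\bb(k)+\big[\nabla F(\by(k))-\nabla F(\bx^o)\big]-\frac{\gamma_k-\gamma_{k+1}}{\alpha_k}\,\bu.\nonumber
\end{align}
Since $0\le\gamma_k-\gamma_{k+1}\le\gamma_k/(k+1)$, we have $\|\br(k)\|_\E\le\rho_k$.

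If $0\preceq\bA\preceq\bI$, then $\|\bA\bz\|^2\le\bz^\top\bA\bz$. Thus, for all vectors $\bz$ and $\bw$,
\[
\|\bz-\bA\bz-\bw\|^2=\|\bz\|^2-2\bz^\top\bw-2\bz^\top\bA\bz+\|\bA\bz+\bw\|^2\le\|\bz\|^2-2\bz^\top\bw+2\|\bw\|^2 .
\]
By \eqref{eq:lap}, this applies to $\bA=\beta_k\bL(k)$ for every realization of the graph. Therefore
\begin{equation}\label{eq:square}
V_{k+1}\le V_k-2\alpha_k\E[\bz(k)^\top\bh(k)]+2\alpha_k^2\|\bh(k)\|_\E^2 .
\end{equation}

The last two terms of \eqref{eq:h} have mean zero given $\F_k$, and $\bz(k)$ is $\F_k$-measurable. Strong convexity and the Cauchy--Schwarz inequality give
\[
\E[\bz(k)^\top\bh(k)]\ge\mu V_k-\rho_k\sqrt{V_k}.
\]
Next, $\|\bx(k)\|_\E\le\sqrt N\|\bx^*\|+\|\bu\|\gamma_k+\sqrt{V_k}$, so \eqref{eq:noise} gives $\|\bv(k)\|_\E\le\sqrt N\sigma_1+\sqrt{c_f}\,(\|\bu\|\gamma_k+\sqrt{V_k})$. The triangle inequality in \eqref{eq:h} then yields
\[
c_k\|\bh(k)\|_\E\le c_k\big(L\sqrt{V_k}+\rho_k+N\|\bu\|\big)+\|\bv(k)\|_\E\le s_k+\ell\sqrt{V_k}.
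\]
Substituting the last two displays into \eqref{eq:square} proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\label{sec:proof}

\emph{Part 1.} Write $t=k+1$ and $m=\mu-p/(2\alpha_0)>0$, so that $2\mu\alpha_k=p/t+2m\alpha_k$. Since $\delta<1/2$, there is a $k_0$ such that $N\beta_k\le1$, $2\mu\alpha_k\le1$ and $4\ell^2\alpha_k/c_k^2\le m/2$ for all $k\ge k_0$. For these $k$, Lemma~\ref{lem} and the inequality $2\rho_k\sqrt{V_k}\le mV_k/2+2\rho_k^2/m$ give
\begin{equation}\label{eq:rec}
V_{k+1}\le\Big(1-\frac pt-m\alpha_k\Big)V_k+m\alpha_kD_k,\qquad
D_k=\frac{2\rho_k^2}{m^2}+\frac{4s_k^2\alpha_k}{m\,c_k^2}.
\end{equation}
By \eqref{eq:bias}, $\rho_k^2=O(t^{-2\delta}+t^{-(2-2\tau)})$ and $s_k^2\to N\sigma_1^2$. Hence $D_k=O(t^{-\delta_*})$, and $t^pD_k$ is bounded.

Put $U_k=t^pV_k$. Since $p<1$, we have $(t+1)^p\le t^p(1+p/t)\le t^p/(1-p/t)$. Multiplying \eqref{eq:rec} by the last expression gives
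\begin{equation}\label{eq:convex}
U_{k+1}\le(1-\theta_k)U_k+\theta_k\,t^pD_k,\qquad \theta_k=\frac{m\alpha_k}{1-p/t}\in(0,1).
\end{equation}
The right side is a convex combination. By induction, for all $k\ge k_0$,
\[
U_k\le C:=\max\Big\{U_{k_0},\ \sup_{l\ge k_0}(l+1)^pD_l\Big\}<\infty .
\]
Consequently, for all $k\ge k_0$,
\begin{equation}\label{eq:back}
\|\bx(k)-\bx^o\|_\E\le\sqrt{V_k}+\|\bu\|\gamma_k\le\frac{\sqrt C}{t^{p/2}}+\frac{\alpha_0\|\bu\|}{\beta_0\,t^{1-\tau}} .
\end{equation}
As $p\le2-2\tau$, this proves part 1. The last sentence of the theorem is the case $p=1/2$.

\medskip\noindent\emph{Part 2.} Take $p=\delta_1$ above. It remains to read off the leading constant. If $t^pD_k\le B$ for all large $k$, then \eqref{eq:convex} gives $U_{k+1}-B\le(1-\theta_k)(U_k-B)$ for those $k$. Since $\sum_k\theta_k=\infty$, it follows that
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}U_k\le\limsup_{k\to\infty}t^pD_k .
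\end{equation}
By part 1, $\bx(k)\to\bx^o$ in probability. The Hessians are continuous at $\bx^*$, so \eqref{eq:bias} and bounded convergence give $\|\bb(k)\|_\E=o(c_k)$. Also $\gamma_k^2=o(t^{-p})$, because $\delta_1<2-2\tau$. Therefore
\[
D_k=T_k+o(t^{-p}),\qquad T_k=\frac{4N\sigma_1^2\alpha_k}{m\,c_k^2}.
\]
The sequence $t^pT_k$ is constant or tends to zero, so \eqref{eq:limsup} gives $V_k\le T_k+o(t^{-p})$. Squaring the first inequality in \eqref{eq:back} gives $\E\|\bx(k)-\bx^o\|^2\le V_k+o(t^{-p})$, and \eqref{eq:main} follows. \qed

\section{Examples and the Step Size Condition}
\label{sec:ex}

Two examples show that our added hypothesis is needed. Together with one boundary case, they determine when the rate stated in~\cite{SJBK} is true.

\begin{proposition}
Fix $\mu$ and weights as in Assumption~\ref{a3}, with $\delta_1>0$. The MSE is $O(k^{-\delta_1})$ for every problem satisfying Assumptions \ref{a1}, \ref{a2} and \ref{a4} if and only if
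\[
2\mu\alpha_0>\delta_1\qquad\text{or}\qquad 2\mu\alpha_0=\delta_1<\delta_* .
\]
\end{proposition}

\begin{proof}
Write $a=\mu\alpha_0$ and $t=k+1$. Theorem~\ref{thm} covers the case $2a>\delta_1$. If $2a<\delta_*$, choose $p\in(0,2a)$ with $\varepsilon=(p+\delta_*)/2-2a>0$. Inserting $V_k=O(t^{-p})$ into the last two terms of \eqref{eq:step} gives $V_{k+1}\le(1-2a/t)V_k+O(t^{-1-2a-\varepsilon})$. Hence $(t+1)^{2a}V_{k+1}\le t^{2a}V_k+O(t^{-1-\varepsilon})$. Summing and using \eqref{eq:back} shows that the MSE is $O(k^{-2a})$. This proves sufficiency.

The remaining cases are $2a<\delta_1$, $2a=\delta_1=1-2\delta$ and $2a=\delta_1=2\delta$. In the examples below, all nodes have the same cost, initial point and noise. Their iterates therefore coincide on any network. We use the fact that, for $a<1$, the product $\pi_k=\prod_{l=1}^k(1-a/l)$ is asymptotic to a positive multiple of $k^{-a}$.

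\emph{Example 1.} Let $d=1$, $f_i(x)=\mu(x-x^*)^2/2$, $x_i(0)=x^*$ and $\sigma_1>0$. Take $\hat v_i^\pm(k)=\pm\omega_k(\sigma^2+c_fx_i(k)^2)^{1/2}$, where the $\omega_k$ are fair signs, independent of each other and of the graphs. Then $\bb(k)=0$ and $\E[x_i(k)]=x^*$. The MSE $E_k$ of a node satisfies $E_{k+1}\ge(1-a/t)^2E_k+\sigma_1^2\alpha_k^2/c_k^2$, so
\begin{equation}\label{eq:lower}
E_k\ge\frac{\alpha_0^2\sigma_1^2}{c_0^2}\,\pi_k^2\sum_{l=1}^k\frac{l^{2\delta-2}}{\pi_l^2}.
\end{equation}
The right side is at least a positive multiple of $k^{-2a}$, and of $k^{-2a}\log k$ when $2a=1-2\delta$. This settles the first two cases.

\emph{Example 2.} Let $a=\delta$ and $d=2$, with no noise. Take
\[
f_i(\bx)=\tfrac\mu2\|\bx\|^2+\tfrac12(\bw^\top\bx)^2+\phi(\bw^\top\bx),\qquad \bw=(1,2)^\top,
\]
where the $C^2$ function $\phi$ vanishes on $(-\infty,0]$ and has $\phi''(s)=1/\log(e+1/s)$ for $s>0$. Assumption~\ref{a1} holds with $L=\mu+10$ and $\bx^*=0$. Moreover, $\phi(s)\sim s^2/(2\log(1/s))$ as $s\downarrow0$. By Theorem~\ref{thm}, $\bx_i(k)\to0$, so $\|\bb(k)\|=o(c_k)$. For large $k$, the quantity $\eta_k=\bw^\top\bx_i(k)$ therefore satisfies
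\[
|\eta_{k+1}|\le(1-\delta/t-5\alpha_k)|\eta_k|+o(\alpha_kc_k).
\]
This has the form of \eqref{eq:rec}, and the argument leading to \eqref{eq:limsup} gives $\eta_k=o(c_k)$. For large $k$, the orthogonal coordinate $\nu_k=(2,-1)\,\bx_i(k)$ then satisfies
\[
\nu_{k+1}-\Big(1-\frac\delta t\Big)\nu_k=\alpha_k\,\frac{\phi(\eta_k+2c_k)-2\phi(\eta_k+c_k)}{2c_k}\sim\frac{\alpha_kc_k}{2\log(1/c_k)} .
\]
The increments of $\nu_k/\pi_k$ are thus asymptotic to a positive multiple of $1/(k\log k)$, which is not summable. Hence $k^{\delta}\nu_k\to\infty$, and the MSE is not $O(k^{-2\delta})$.
\end{proof}

Example 1 also accounts for the constant in \eqref{eq:main}. If $\delta_1=1-2\delta<2a<2$, then \eqref{eq:lower} gives
\[
\liminf_{k\to\infty}k^{1-2\delta}E_k\ge\frac{\alpha_0^2\sigma_1^2}{c_0^2(2a-\delta_1)}=\frac{\alpha_0\sigma_1^2}{2m\,c_0^2}.
\]
Summing over the nodes shows that, for these weights, the leading term of \eqref{eq:main} is within a factor of $8$ of the best possible.

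\section{Conclusion}
\label{sec:conc}

We have derived the convergence theorem of~\cite{SJBK}, with its step size condition corrected, from one scalar recursion. Shifting the optimizer by $(\alpha_k/\beta_k)\bu$, where $\Lbar\bu=-\nabla F(\bx^o)$, replaces the separate estimates for boundedness, disagreement and the network average. It also improves the network exponent from $2-2\tau-2\delta$ to $2-2\tau$, so that the rate $O(1/k^{1/2})$ holds for all $\tau\le3/4$.

\end{document}
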